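# Counting degrees of freedom: a correction and a short proof of a sample size bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Apolloni and Malchiodi (2001) asserts that $\max\{(2/\varepsilon)\log(1/\delta),\,5.5(\mu+t-1)/\varepsilon\}$ examples suffice for learning when the detail of the problem is $\mu$ and at most $t$ examples are misclassified. We show that this is false as printed: parity functions have detail 1 in every dimension. We then prove the bound, with its original constants, under an added hypothesis: apart from $\mu+t$ witnesses, correctly classified examples can be inserted or deleted without affecting the output. The binomial inequality behind the corrected theorem is known from scenario optimisation. Our proof of it rests on the degree of one polynomial and needs no moment problem, duality or padding. We also compare the sample sizes of testing and training directly.

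*Keywords:* PAC learning; Sentry functions; Sample compression; Approximate learning; Generating functions

## 1. Introduction

A sample of 120 labelled points is more than enough to locate a threshold on the line with error at most 0.05 and confidence 0.95. The same number is far from giving this guarantee for a parity function of 121 bits. Whatever rule selects the parity, there is a target for which, at least half of the time, the selection is wrong on half of the cube.

In the first problem one example, the largest positive one, holds the hypothesis in place. The others may lie anywhere outside the error region, and so they act much like a test set. In the second problem no small set of examples plays this role.

Building on [1], Apolloni and Malchiodi [2] call the examples of the first kind *sentry points*, and regard the remaining ones as the *degrees of freedom* of the sample. They bound the number of sentry points by a parameter $D_{\mathbf H,\mathbf C}$ of the hypothesis and concept classes, the *detail*. Their main theorem, on which their results about learning with misclassified examples rest, is the following.

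**Claim** ([2, Theorem 3]). Let $D_{\mathbf H,\mathbf C}=\mu$ and $0<\varepsilon,\delta<\frac12$. Suppose that a strongly surjective algorithm misclassifies at most $t$ sample points, of total probability at most $\pi$. If

$$m\ \ge\ \max\Big\{\frac2\varepsilon\log\frac1\delta,\ \frac{5.5(\mu+t-1)}{\varepsilon}\Big\},\tag{1}$$

then, with probability at least $1-\delta$, its output on $m$ examples has error at most $\max\{\pi,\varepsilon\}$.

We do not prove the Claim at its printed strength, because it is false. What we prove is this:

- Parities have detail 1. Hence the Claim fails, and it still fails if the right-hand side of (1) is replaced by any function of $\mu,t,\varepsilon,\delta$.
- If the remaining examples really are free, in the sense of Definition 3, then (1) suffices exactly as written. Strong surjectivity and the parameter $\pi$ are then unnecessary.
- The comparison of testing with training [2, Theorem 6] can be established without the Claim, in two precise forms.

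The second result comes from a binomial tail bound that is not new. Campi and Garatti proved it for convex programs by solving a moment problem when the number of decisive examples is constant, and reducing the general case to that one [9]. They later derived it from a variational problem [10]. A version with discarded constraints is in [14]. The closest statement to ours, with the simplest proof we know, is due to Calafiore [7, Corollary 4.6]. That proof computes all the moments of the error and identifies a Beta law by Hausdorff's theorem. When the number of decisive examples varies, it uses auxiliary random marks to build a padded scheme, for which the assumptions must be checked again.

Lemma 1 below replaces the moments, the uniqueness theorem and the padding by one division of polynomials. This step is our contribution to the proof, and its setting is borrowed. Partitions of a cube into subcubes are standard for violator spaces [6]. Counting subsets according to their bases goes back to Clarkson [11] and Gärtner and Welzl [13]. Passing to the limit from a finite population is used, for a related bound, in [8].

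Section 2 recalls the detail and gives the counterexample. Section 3, which can be read on its own, proves the corrected theorem. Section 4 deals with testing, and Section 5 concludes.

## 2. Detail of the class of parity functions

Concepts and hypotheses are subsets of a set $\mathbf X$, and $c\div h$ is their symmetric difference. Examples are drawn independently from a distribution $P$ and labelled by a target $c\in\mathbf C$. The *error* of $h$ is $P(c\div h)$. Algorithms are deterministic, as in [2], and the usual measurability is assumed. Logarithms are natural; base 2 would only make (1) more demanding. The next two definitions restate those of [2].

**Definition 1.** For a class $\mathbf G$ and a map $\mathbf S:\mathbf G\cup\{\emptyset,\mathbf X\}\to2^{\mathbf X}$, write
$$g^+=g\cup\mathbf S(g),\qquad up(g)=\{g'\in\mathbf G: g'\not\subseteq g,\ g^+\subseteq g'^+\}.$$
The map $\mathbf S$ is a *sentry function* if:

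- (S1) $\mathbf S(g)$ is disjoint from $g$;
- (S2) every member of $up(g)$ meets $\mathbf S(g)$;
- (S3) no other map satisfying (S1) and (S2) is pointwise contained in $\mathbf S$;
- (S4) if $g_1\subset g_2^+$ and $g_2$ misses $\mathbf S(g_1)$, then $\mathbf S$ restricts to a sentry function on $(\{g_1\}\cup up(g_1))-\{g_2\}$.

The *detail* $D_{\mathbf G}$ is the supremum of $\#\mathbf S(g)$ over all sentry functions and all $g$. With $\mathbf H\div c=\{h\div c:h\in\mathbf H\}$, put $D_{\mathbf H,\mathbf C}=\sup_{c\in\mathbf C}D_{\mathbf H\div c}$.

**Definition 2.** An algorithm with values in $\mathbf C$ is *strongly surjective* at size $m$ if, for every nonempty set $Y$ of sample points and every $g\in\mathbf C$, its output agrees with $g$ on $Y$ for some sample of $m$ points of $Y$ labelled by a concept of $\mathbf C$.

The labelling concept has to be allowed to vary here, since otherwise no consistent algorithm on a class with two concepts would qualify. Our counterexample will meet the requirement even for all nonempty $Y\subseteq\mathbf X$.

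Let $n\ge2$ and $\mathbf X=\mathbb F_2^n$. Let $\mathbf C_n$ consist of the parities $c_a=\{x:a\cdot x=1\}$, $a\in\mathbb F_2^n$.

**Fact 1.** $D_{\mathbf C_n,\mathbf C_n}=1$.

**Proof.** Since $c_a\div c_b=c_{a+b}$, we have $\mathbf C_n\div c=\mathbf C_n$ for every target $c$. All nonempty parities have $2^{n-1}$ points, so none contains another.

For a point $x$, define $\mathbf S_x(\emptyset)=\{x\}$ and $\mathbf S_x(g)=\emptyset$ for $g\neq\emptyset$. For this map, $up(g)$ is empty when $g\ne\emptyset$, and $up(\emptyset)$ consists of the parities containing $x$. So (S1) and (S2) hold.

Let $\mathbf S$ be any sentry function. If $\mathbf S(\emptyset)$ were empty, every nonempty parity would lie in $up(\emptyset)$, against (S2). Thus $\mathbf S$ contains some $\mathbf S_x$ pointwise, and (S3) gives $\mathbf S=\mathbf S_x$. The detail is therefore at most 1.

Finally, $\mathbf S_x$ is a sentry function when $x\ne0$. The preceding paragraph gives (S3). For two distinct parities, (S4) applies only when $g_1=\emptyset$. It then concerns the class formed by $\emptyset$ and the parities containing $x$. On that class (S1)–(S3) hold as before, and (S4) has no further instance. □

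**Theorem 1.** *Let $m\ge2$, $n=m+1$, $\mathbf H=\mathbf C=\mathbf C_n$, and let $P$ be uniform.*

*(i) There is a consistent algorithm that is strongly surjective at size $m$.*

*(ii) For every algorithm with values in $\mathbf H$ there is a target on which, with probability at least $\frac12$, the output on $m$ examples has error $\frac12$.*

*Consequently the Claim fails for $\mu=1$, $\pi=0$, every $t\geq 0$ and all $0<\varepsilon,\delta<\frac12$.*

**Proof.** (i) Fix orderings of $\mathbf X$ and $\mathbf C_n$. If the sample points $x_1,\dots,x_m$ are linearly independent, exactly two parities are consistent with the labels. Output the first if $x_1$ precedes $x_2$, and the second otherwise. On all other samples output any consistent parity.

Let $Y$ and $g$ be given. If $Y$ has rank at most $m$, list a spanning subset of $Y$, with repetitions if needed, and label it by $g$. By linearity the output agrees with $g$ on $Y$. If $Y$ has rank $m+1$, list $m$ independent points of $Y$ labelled by $g$. After possibly swapping the first two, the output is $g$.

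(ii) Fixed sample points admit at most $2^m$ labellings, so the output equals the target for at most half of the $2^{m+1}$ targets. Averaging over the points, some target is missed with probability at least $\frac12$. Two distinct parities differ on half of $\mathbf X$.

For the last assertion, take any $m\ge2$ satisfying (1) with $\mu=1$ and use Fact 1. □

**Remark 1.** The argument in [2] counts the sample points in a set $B_\alpha$ of probability $\alpha$ and treats the count as binomial. But $B_\alpha$ belongs to a chain built around $c\div h$, so it depends on the sample. The same example refutes Lemma 2, the sample bound of Theorem 2, and Fact 2(ii) of [2], the last because $\mathbf C_n$ has VC dimension $n$. These are attributed there to [1]; we refer to them as they are stated in [2].

## 3. Learning with a given number of witnesses

### 3.1. Basic results

From now on samples are finite multisets of points labelled by the target $c$, and examples are counted with multiplicity. An algorithm $\mathcal A$ accepts samples of every size. We write $[N]=\{1,\dots,N\}$.

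**Definition 3.** $\mathcal A$ is *$k$-anchored* on $c$ if every sample $T$ has a subsample $W(T)$ of at most $k$ *witnesses* such that:

- (A1) $\mathcal A(T)$ correctly classifies all examples of $T-W(T)$;
- (A2) if $T'$ consists of $W(T)$ and any number (possibly zero) of examples correctly classified by $\mathcal A(T)$, then $\mathcal A(T')=\mathcal A(T)$ and $W(T')=W(T)$.

This is essentially the notion of proper projective boundary in [7], written so as to allow repeated points.

**Remark 2.** In the setting of the Claim, suppose that there is a sentry function $\mathbf S$ on $\mathbf H\div c$ such that, whenever $h=\mathcal A(T)$:

- (a) $T$ contains $\mathbf S(c\div h)$;
- (b) the output is $h$ on every sample that contains $\mathbf S(c\div h)$ and has the same examples in $c\div h$ as $T$.

Take as witnesses the misclassified examples and one copy of each sentry point. Then (A1) is immediate and (A2) follows from (b), so $\mathcal A$ is $(D_{\mathbf H,\mathbf C}+t)$-anchored. Property (a) is asserted in [2, Remark 3]. Property (b) is our formal reading of the freedom that the introduction of [2] ascribes to the other points. Neither appears among the hypotheses of the Claim.

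**Example 1.** Let $c=(-\infty,a]$. Take as witnesses the $t+1$ largest positive examples, and output $(-\infty,b]$, where $b$ is the smallest witness. If there are at most $t$ positive examples, take them all as witnesses and output $\emptyset$. This algorithm misclassifies at most $t$ examples and is $(t+1)$-anchored.

**Lemma 1.** *Let the subsets of $[N]$ be partitioned into cells of the form $\{J:B\subseteq J\subseteq B\cup F\}$, with $B\cap F=\emptyset$ and $\#B\le k$. For $0\le s\le N$, the number of $m$-element sets lying in cells with $\#F<s$ is at most*
$$\sum_{i=0}^{k-1}\binom{N-s}{i}\binom{s}{m-i}.$$

**Proof.** Give each set $J$ the weight $z^{\#J}$. A cell weighs $z^{\#B}(1+z)^{\#F}$, and all cells together weigh $(1+z)^N$. Hence
$$\sum_{\#F<s}z^{\#B}(1+z)^{\#F}=(1+z)^s\Big[(1+z)^{N-s}-\sum_{\#F\ge s}z^{\#B}(1+z)^{\#F-s}\Big].$$
The left side has degree less than $k+s$, so the bracket has degree less than $k$. The coefficient of $z^i$ in the bracket is at most $\binom{N-s}{i}$, because the subtracted sum has nonnegative coefficients. Now compare the coefficients of $z^m$. □

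**Lemma 2.** *Let $\mathcal A$ be $k$-anchored on $c$, and let $U$ be the error of its output on $m$ independent examples from any distribution $P$. For $0<\varepsilon<1$,*
$$\Pr(U>\varepsilon)\le\sum_{i=0}^{k-1}\binom mi\varepsilon^i(1-\varepsilon)^{m-i}.\tag{2}$$

**Proof.** Draw $N>m$ independent examples $X_1,\dots,X_N$. For $J\subseteq[N]$, let $T_J$ be the subsample indexed by $J$ and let $h_J=\mathcal A(T_J)$. Let $B(J)\subseteq J$ index the witnesses of $T_J$, where we use the earliest copies in $J$ of a repeated point.

The fibres of the map $J\mapsto B(J)$ are cells as in Lemma 1. To see this, fix $I$, put $B=B(I)$, and let $F$ consist of the indices $j\notin B$ such that $h_I$ is correct on $X_j$ and $j$ is later than every $i\in B$ with $X_i=X_j$. If $B\subseteq J\subseteq B\cup F$, then $B(J)=B$ by (A2). Conversely, if $B(J)=B$, then $h_J=h_B=h_I$ by (A2). So $J-B\subseteq F$, by (A1) and the rule on copies.

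Now choose $I$ uniformly among the $m$-element subsets of $[N]$, independently of the examples. Then $T_I$ is an ordinary sample of size $m$, and we may take $U$ to be the error of $h_I$. Let $Z$ count the examples outside $I$ on which $h_I$ is correct. The cell of $I$ has $\#F\le m+Z$. Applying Lemma 1 for each value of $X_1,\dots,X_N$ gives
$$\Pr(m+Z<s)\le\sum_{i=0}^{k-1}\binom{N-s}{i}\binom{s}{m-i}\Big/\binom Nm.\tag{3}$$

Put $s=\lfloor(1-\varepsilon)N\rfloor$ and let $N\to\infty$. The right side of (3) tends to that of (2). Given $U=u$, the variable $Z$ is binomial with parameters $N-m$ and $1-u$. For each $u>\varepsilon$, the law of large numbers therefore gives $\Pr(m+Z<s\mid U=u)\to1$. The law of $U$ does not depend on $N$, so by Fatou's lemma the lower limit of the left side of (3) is at least $\Pr(U>\varepsilon)$. □

Equality holds in (2) for Example 1, with $k=t+1$ and $P$ uniform on $[a-1,a]$.

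### 3.2. Learning with misclassified examples

**Theorem 2** (corrected form of the Claim). *Let $\mathcal A$ be $(\mu+t)$-anchored on every $c\in\mathbf C$. In particular, this holds if $D_{\mathbf H,\mathbf C}=\mu$, at most $t$ examples are misclassified, and (a) and (b) of Remark 2 are satisfied. If $0<\varepsilon,\delta<1$ and $m$ satisfies (1), then for every $P$ and every $c\in\mathbf C$ the output on $m$ examples has error at most $\varepsilon$ with probability at least $1-\delta$.*

**Proof.** Put $k=\mu+t$. Multiply the $i$th term in (2) by $5^{k-1-i}\ge1$ and complete the binomial sum:
$$\Pr(U>\varepsilon)\le5^{k-1}(1-0.8\,\varepsilon)^m\le e^{0.3\varepsilon m}\,e^{-0.8\varepsilon m}=e^{-\varepsilon m/2}\le\delta.\tag{4}$$
The second inequality uses $k-1\le\varepsilon m/5.5$ and $\log5<1.65$. The last uses the first term of (1). □

**Remark 3.** One might instead let $t$ count distinct points, and regard further copies of a misclassified point as free. The natural hypothesis is then that $\mathcal A$ becomes $(\mu+t)$-anchored once its output is corrected on the sampled points. Theorem 2, applied to the corrected algorithm, gives error at most $\varepsilon+\pi$ for $\mathcal A$.

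Under this reading the sum cannot be replaced by $\max\{\pi,\varepsilon\}$. In Example 1 with $t=1$, let $b$ be the second largest *distinct* positive point. Give mass $\pi\in(0,\frac12)$ to $a$ and spread the rest uniformly over $[a-1,a)$. The error then exceeds $\pi$ almost surely, at every sample size.

Half of condition (A2) can be given up for the price of one extra witness. Bounds of this kind are known for stable compression schemes [3, 5], and the proof below is the subsampling argument of Clarkson and Shor [12].

**Fact 2.** *Suppose that $\#W(T)\le\mu+t$ and (A1) hold, and that $\mathcal A(T')=\mathcal A(T)$ whenever $W(T)\subseteq T'\subseteq T$. Then the conclusion of Theorem 2 holds with $\mu+t$ in place of $\mu+t-1$ in (1).*

**Proof.** Keep each example independently with probability $\frac15$. Let $E$ be the event that the output on the kept examples has error above $\varepsilon$ and yet is correct on all $R$ dropped examples. Given which indices are kept, the dropped examples are independent of that output. So
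$$\Pr(E)\le\mathbb E(1-\varepsilon)^R=(1-0.8\,\varepsilon)^m.$$
On the other hand, $E$ occurs whenever $U>\varepsilon$ and all witnesses are kept, so $\Pr(E)\ge5^{-(\mu+t)}\Pr(U>\varepsilon)$. Conclude as in (4). □

The sharper inequality (2) can fail when several different sets of witnesses are possible [8, Section 1.1].

## 4. Is testing cheaper than training?

The *test of size $m$* accepts a hypothesis if it makes no mistake on $m$ fresh examples. Call it *adequate* for $P$ and $c$ if each $h\in\mathbf H$ of error above $\varepsilon$ is accepted with probability at most $\delta$. Theorem 6 of [2] says that testing needs no more examples than training. Here are two forms of that statement in which the detail plays no part. The first uses the two-point argument of [4].

**Theorem 3.** *Let $0<\varepsilon,\delta<1$.*

*(i) Suppose that two concepts of $\mathbf C$ agree at one point and differ at another. If some algorithm attains accuracy $(\varepsilon,\delta)$ from $m$ examples for all $P$ and $c\in\mathbf C$, then the test of size $m$ is adequate for all $P$ and $c$.*

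*(ii) Fix $P$ and $c\in\mathbf H$. If every consistent algorithm with values in $\mathbf H$ attains accuracy $(\varepsilon,\delta)$ from $m$ examples, then the test of size $m$ is adequate for $P$ and $c$.*

**Proof.** (i) Let the two concepts agree at $x$ and differ at $y$. Give mass $\varepsilon'\in(\varepsilon,1)$ to $y$ and the rest to $x$. On $m$ copies of $x$ the algorithm has the same output for both targets, and that output is wrong at $y$ for one of them. Hence $(1-\varepsilon')^m\le\delta$. Letting $\varepsilon'\downarrow\varepsilon$ gives $(1-\varepsilon)^m\le\delta$, which makes the test adequate.

(ii) Let $h\in\mathbf H$ have error above $\varepsilon$. Consider a consistent algorithm that outputs $h$ whenever $h$ fits the sample. It fails on every sample on which $h$ passes the test, so these samples have probability at most $\delta$. □

**Remark 4.** In (ii), "every" cannot be weakened to "some". Let $P$ be uniform on $\{x,x',y\}$, let $\mathbf C=\mathbf H=\{\emptyset,\{y\}\}$, and take $\varepsilon=\frac14$, $\delta=\frac13$. One example suffices for training: output $\emptyset$ on seeing $x$, output $\{y\}$ on seeing $x'$, and follow the label on seeing $y$. The test needs $(2/3)^m\le1/3$, that is, three examples.

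## 5. Conclusions

The detail of a class does not control its sample complexity, so the main theorem of [2] needs a further hypothesis. The accounting proposed there is nevertheless right for anchored algorithms. Each sentry point and each misclassified example costs one degree of freedom, and the constants 2 and 5.5 stand. In the proof given here, the number of witnesses enters the tail bound at a single place: it bounds the degree of the quotient in Lemma 1.
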